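# The Price of Marginal Screening in Neyman-Pearson Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional Neyman-Pearson (NP) classifiers are often built on the features that rank highest under a marginal statistic. The usual justification assumes that the discarded features are noise. This article asks how much type II error is lost when they are not. For Naive Bayes models, we compare the top $k$ features with the best subset of $s$ features, and write $K=(k-s)/s$. We construct one ranking whose loss is $O(\log K/K)$ for all significance levels $\alpha$, all dimensions and all marginal distributions. When $s\ge2$ and $K\le\alpha^{-1/2}$, the smallest worst-case loss of any marginal ranking is
$$\frac{W(\min\{K,\log(1/\alpha)\})+O(1)}{K},$$
where $W$ is Lambert's function. For the overall classification error, it is of order $s/k$. Kolmogorov-Smirnov screening, ranking by marginal type II error, and ranking by a fixed $f$-divergence admit no such uniform guarantee. The new ranking yields NP oracle inequalities without sparsity, margin or detection conditions.

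## 1 Introduction

A diagnostic panel can hold only a few of the thousands of markers measured in a study. Its members are commonly chosen by scoring each marker separately and keeping the highest scores. We study the cost of this practice in binary classification.

Let $X=(X_1,\dots,X_d)$ be a feature vector with label $Y\in\{0,1\}$. A classifier $\phi$, possibly randomized, has type I error $R_0(\phi)=\mathbb P\{\phi(X)=1\mid Y=0\}$ and type II error $R_1(\phi)=\mathbb P\{\phi(X)=0\mid Y=1\}$. The NP paradigm minimizes $R_1$ subject to $R_0\le\alpha$. We assume the Naive Bayes model throughout: given $Y$, the features are independent, and $X_j$ has density $p_j$ in class 1 and $q_j$ in class 0.

### 1.1 Screening when every feature carries signal

Zhao, Feng, Wang and Tong (2016) constructed the first high-dimensional classifiers satisfying the NP oracle inequalities of Rigollet and Tong (2011). Their procedure screens by Kolmogorov-Smirnov (KS) or $t$-statistics, estimates the density ratio of the retained features, and thresholds it at an order statistic. They assume that $s$ features have KS distance bounded away from zero and that $p_j=q_j$ for all others. Screening then loses nothing at the population level.

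Without that assumption, the choice of statistic matters even with unlimited data. Table 1 shows a model with 300 informative features, specified in Section 3.

*Table 1: Optimal type II errors at $\alpha=0.05$.*

| Top 200 by KS distance | Top 200 by the proposed statistic | A subset of size 100 |
|---|---|---|
| .451 | .004 | .006 |

This suggests the question of the paper. *Can the top $k$ features of some marginal ranking always nearly match the best $s$ features, and what is the smallest possible loss?*

### 1.2 Marginal ranking approaches

Elashoff, Elashoff and Goldman (1967) and Cover (1974) showed that the individually best independent features need not form the best subset. Kuncheva et al. (2004) discuss the same difficulty for forward selection. These examples do not determine how much the loss can be reduced by a better statistic or a longer list.

Sure screening theory (Fan and Lv, 2008; Fan and Fan, 2008; Mai and Zou, 2013) guarantees that a sparse signal set is retained under a minimum signal condition. Li, Chen and Tong (2021) rank features by their own optimal type II errors, which solves our problem for $s=1$. They also show that this ranking changes with $\alpha$.

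The closest guarantees come from team selection. Kleinberg and Raghu (2015) and Sekar, Vojnovic and Yun (2021) obtain constant-factor approximations from individual scores for certain submodular objectives. Power is not submodular (Section 3), so their results do not apply. From the latter paper we borrow the idea of scoring an item through independent copies of itself.

Pensia, Jog and Loh (2024) characterize, up to constants, the number of i.i.d. observations needed for prescribed errors. They use a Hellinger-type divergence whose order depends on those errors. They also point out the asymmetry of the one-sided Bernoulli features used below.

### 1.3 Contribution

We introduce a statistic, the *reach*, that evaluates each feature at a Rényi order determined by the feature itself. It does not use $\alpha$. Its loss is at most $7s/(k-s)$ for every $\alpha\ge10^{-11}$, and it is $O(\log K/K)$ along the entire ROC curve. To our knowledge, no marginal ranking was previously known to have a vanishing distribution-free loss as $k/s\to\infty$.

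We also prove lower bounds for all marginal statistics, including those tuned to $\alpha$. They determine the minimax loss up to $O(1/K)$ for the entire ROC curve, and for any single level with $K\le\alpha^{-1/2}$. For fixed $\alpha\le1/4$ and $K\to\infty$, the bounds match only up to a logarithmic factor.

Section 2 presents the results and a plug-in classifier. Section 3 gives examples, and Section 4 lists remaining questions. Proofs are in the Appendix.

## 2 Methods

### 2.1 Notations and definitions

A *feature* is a pair $E=(p,q)$ of densities on an arbitrary measure space. A set $S$ of independent features is identified with its pair of product densities. Write
$$\beta_\alpha(S)=\min\{R_1(\phi):R_0(\phi)\le\alpha,\ \phi\text{ uses only the features in }S\}.$$
For integers $1\le s<k$ and $\alpha\in(0,1)$, put
$$K=\frac{k-s}{s},\qquad L=\log\frac1\alpha,\qquad M=\min\{K,L\}.$$
Lambert's function is defined by $W(x)e^{W(x)}=x$. It satisfies $W(x)=\log x-\log\log x+o(1)$ as $x\to\infty$.

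**Definition 2.1 (screening regret).** A *marginal statistic* is any map $T$ from features to $[-\infty,\infty]$. It may depend on $s$, $k$ and $\alpha$. Given $d\ge k$ features, let $\mathcal A_T$ contain the $k$ with the largest values of $T$, with ties resolved in favor of smaller indices. The *regret* of $T$ is
$$\rho_\alpha(T)=\sup\Big\{\beta_\alpha(\mathcal A_T)-\min_{|S|\le s}\beta_\alpha(S)\Big\},$$
where the supremum is over all $d\ge k$ and all Naive Bayes models. The classical regret $\rho_{\rm B}(T)$ uses the Bayes error in place of $\beta_\alpha$, with a further supremum over class priors.

Two kinds of binary features will recur.

- The *class 1 flag* $U_\eta$ fires with probability $1-e^{-\eta}$ in class 1 and never in class 0.
- The *class 0 flag* $V_\mu$ fires with probability $1-e^{-\mu}$ in class 0 and never in class 1.

Consider a set of flags whose parameters sum to $\eta$ and $\mu$ respectively. The class is uncertain only when all flags are silent, so
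$$\beta_\alpha=e^{-\eta}(1-\alpha e^{\mu})_+. \tag{2.1}$$

### 2.2 Common screening statistics

The largest possible regret is $1-\alpha$. The familiar statistics approach it.

**Proposition 2.1.**

1. *Let $T$ be the KS distance, the total variation distance, $|\mathrm{AUC}-1/2|$, or the marginal power gain $1-\alpha-\beta_\alpha$. For fixed $\alpha$, we have $\rho_\alpha(T)\to1-\alpha$ whenever $k/s^2\to0$.*
2. *Let $T$ be any $f$-divergence that does not depend on $\alpha$. For every $s<k$, we have $\rho_\alpha(T)\to1$ as $\alpha\to0$.*

Part 2 covers the Hellinger, Kullback-Leibler and $\chi^2$ divergences and mutual information. By a monotone transformation, it also covers every Rényi divergence of fixed finite positive order.

### 2.3 The reach statistic

For $\lambda\in(0,1)$, the Rényi divergence of $E=(p,q)$ is
$$D_\lambda(E)=-\frac1{1-\lambda}\log\int p^{1-\lambda}q^\lambda .$$
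It is additive over independent features and nondecreasing in $\lambda$. It is continuous in $\lambda$ unless it is identically infinite, and it vanishes only when $p=q$ (van Erven and Harremoës, 2014).

**Definition 2.2 (reach).** Fix $w\ge1$, with default value $w=1$. For $x>0$, let
$$a(x)=\log\Big(1+\frac{\min\{x,K\}}{w}\Big),\qquad \lambda(x)=\frac{a(x)}{a(x)+x}.$$
With $\sup\emptyset=0$, the *reach* of $E$ is
$$T_w(E)=\sup\{x>0:(k-s)D_{\lambda(x)}(E)\ge a(x)\}.$$

The function $a$ is nondecreasing and concave with $a(0)=0$, so $\lambda(x)$ is nonincreasing. The reach can therefore be found by bisection. Its implicit form is in the spirit of the norms of Latała (1997).

For a class 0 flag, $T_1(V_\mu)=(k-s)\mu$. For a class 1 flag, $T_1(U_\eta)=e^{(k-s)\eta}-1$ if this number is below $K$, and $T_1(U_\eta)=\infty$ otherwise. The two kinds of evidence are thus exchanged at a nonlinear rate, whereas a fixed Rényi order exchanges them linearly. For two-class Gaussian features with equal variances, the reach orders features by absolute standardized mean difference, as the population $t$-statistic does.

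The analysis uses the weighted risk
$$g_E(u)=\min_\phi\{R_1(\phi)+uR_0(\phi)\}=\int\min(p,uq),\qquad u\ge0 .$$

**Proposition 2.2 (exchange inequality).** *Let $0<x<\infty$. Suppose that $D_{\lambda(x)}(A)\ge a(x)$ and $D_{\lambda(x)}(B)\le a(x)/K$. Then, for all $u\ge0$ and $\alpha\in(0,1]$,*
$$K\{g_A(u)-g_B(u)\}\le\max\{6w,\ 2+\log(1+2M/w)\}+\alpha u. \tag{2.2}$$

The right side is affine in $u$, so the inequality survives when the same features are added to $A$ and $B$. This handles any overlap between the selected set and the best subset.

**Proposition 2.3.** *For all $1\le s<k$, $w\ge1$ and $\alpha\in(0,1)$,*
$$\rho_\alpha(T_w)\le\frac{\max\{1+6w,\ 3+\log(1+2M/w)\}}{K},\qquad \rho_{\rm B}(T_1)\le\frac6K .$$

### 2.4 Minimax regret

A marginal statistic must order two features without knowing which others will accompany them. The lower bounds use pairs for which either order is costly.

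**Proposition 2.4.** *Let $2\le s<k$, and let $T$ be any marginal statistic.*

1. *With $y=W(M/5)$, we have $\rho_\alpha(T)\ge y/(K+1+y)-\sqrt\alpha$.*
2. *Suppose $\alpha\le1/4$ and $k\ge2s$. Let $\ell$ be the smallest integer with $(\ell-1)!\ge100k/s$. Then $\rho_\alpha(T)\ge s/(200\,\ell k)$.*
3. *We have $\rho_{\rm B}(T)\ge s/(18k)$, even if the class priors are required to be equal.*

**Theorem 2.1 (the price of marginal screening).** *Let $2\le s<k$. If $K\le\alpha^{-1/2}$, then*
$$\frac{W(M)-3}{K}\le\inf_T\rho_\alpha(T)\le\frac{W(M)+7}{K}. \tag{2.3}$$
*For every $K$, with the infima taken over statistics that do not depend on $\alpha$,*
$$\frac{W(K)-3}{K}\le\inf_T\sup_{0<\alpha<1}\rho_\alpha(T)\le\frac{W(K)+7}{K}, \tag{2.4}$$
$$\frac{s}{18k}\le\inf_T\rho_{\rm B}(T)\le\frac{6s}{k-s}. \tag{2.5}$$

As $M\to\infty$, the minimax regret in (2.3) is asymptotic to
$$\frac sk\,\min\Big\{\log\frac ks,\ \log\log\frac1\alpha\Big\}.$$
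By Proposition 2.3, the single statistic $T_1$ attains this expression, with leading constant one, at all these levels simultaneously. Knowing $\alpha$ brings no first-order advantage in this range. Inequality (2.5) gives the exact order of the phenomenon in Cover's example when extra features are allowed.

### 2.5 Screening-based plug-in procedure

Split the class 0 sample, reserving $m$ observations for the threshold. From the remaining data, construct strictly positive probability densities $\hat p_j$ and $\hat q_j$.

**Assumption 1.** With probability at least $1-\delta_1$, for all $j\le d$,
$$\int(\sqrt{\hat p_j}-\sqrt{p_j})^2\le\epsilon_1^2,\qquad \int(\sqrt{\hat q_j}-\sqrt{q_j})^2\le\epsilon_0^2 .$$

For example, take features with at most $J$ levels and $n$ observations per class. Add-one frequency estimates then give $\epsilon_0^2,\epsilon_1^2=O(\{J+\log(d/\delta_1)\}/n)$. This follows from the bound of the same order for empirical frequencies (Canonne, 2020), since smoothing adds $O(J/n)$.

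Let $\zeta=\sqrt{2\log(1/\delta_2)/(m\alpha)}$, and assume $\zeta\le1/2$.

**Step 1.** Let $\widehat{\mathcal A}$ contain the $k$ features with the largest $T_1(\hat p_j,\hat q_j)$, and set $\hat r=\prod_{j\in\widehat{\mathcal A}}\hat p_j/\hat q_j$.

**Step 2.** Let $i=\lfloor m\alpha(1-\zeta)\rfloor$. The classifier $\hat\phi$ predicts 1 when $\hat r(X)$ exceeds the $(i+1)$-th largest of the $m$ reserved scores. Ties are broken by independent uniform variables attached to all observations.

Step 2 is the order statistic method of Zhao et al. (2016) and Tong, Feng and Li (2018), with a convenient choice of rank.

**Theorem 2.2 (NP oracle inequalities).** *Under Assumption 1, with probability at least $1-\delta_1-2\delta_2$,*

$$\text{(I)}\quad R_0(\hat\phi)\le\alpha,$$

$$\text{(II)}\quad R_1(\hat\phi)-\min_{|S|\le s}\beta_\alpha(S)\le\frac{\max\{7,\ 3+\log(1+2M)\}}{K}+2\sqrt k\Big(\epsilon_1+\frac{\epsilon_0}{\alpha}\Big)+2\zeta .$$

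The three terms come from screening, density estimation and thresholding. The estimated ranking need not agree with the population ranking, so no gap between scores is required. If only $s$ features are informative, the benchmark in (II) is the full NP oracle. We do not claim that the estimation term is optimal.

## 3 Numerical investigation

All errors here are population values computed in closed form. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Example 1: rare markers and small shifts.** Take $s=100$, $k=200$ and $\alpha=0.05$. The model has 100 flags $U_{0.05}$ and 200 unit-variance Gaussian features with mean shift $0.125$. Their KS distances are $0.0488$ and $0.0498$, so KS screening keeps only the Gaussian features. Its type II error is $\Phi(z_\alpha-0.125\sqrt{200})=0.451$.

The flags alone give $0.95e^{-5}=0.006$. They have infinite reach, so $T_1$ keeps all of them and attains $e^{-5}\Phi(z_\alpha-1.25)=0.004$.

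**Example 2: forward selection.** Fix $\alpha\le1/4$. Let $F$ be a binary feature that fires with probability $\alpha$ in class 0 and $1/2$ in class 1. Add $s$ coins with head probabilities $0.4$ and $0.6$ in the two classes, and $k$ flags $U_\eta$ with very small $\eta$.

Forward selection by exact type II error first takes $F$. Thereafter the two finite values of the density ratio differ by a factor of at least $3$, while those of a coin differ by $9/4$. Adding one coin therefore leaves the oracle unchanged, whereas a flag helps slightly. The procedure ends with error $e^{-(k-1)\eta}/2$, although the error of the $s$ coins tends to zero as $s\to\infty$. Thus power is not submodular, and forward selection does not share the guarantee of Proposition 2.3.

## 4 Discussion

For fixed $\alpha\le1/4$ and $K\to\infty$, Propositions 2.3 and 2.4 place the minimax regret between constant multiples of $\log\log K/(K\log K)$ and $1/K$. We have not determined its exact order in this regime.

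The proofs allow vector-valued features, so they also cover the selection of independent blocks with arbitrary dependence inside each block. Under unrestricted dependence no marginal guarantee is possible, since a jointly informative pair can have uninformative marginals. Intermediate dependence assumptions, and rules that merge several marginal lists, remain to be studied.

## Appendix A. Technical Lemmas and Proofs

**Lemma A.1.** *For $\alpha\in(0,1)$,*
$$\beta_\alpha(E)=\max_{0\le\gamma\le1/\alpha}\{g_E(\gamma)-\gamma\alpha\}.$$
*Moreover, suppose $g_A(u)-g_B(u)\le c_0+c_1u$ for all $u\ge0$, where $c_0,c_1\ge0$. Then the same inequality holds for the products $F\otimes A$ and $F\otimes B$, for every feature $F$.*

*Proof.* Every classifier with $R_0\le\alpha$ has $R_1\ge g_E(\gamma)-\gamma\alpha$. The randomized NP test has $R_0=\alpha$ and minimizes $R_1+\gamma R_0$ when $\gamma$ is its threshold. This gives equality, and at that threshold $\gamma\alpha\le g_E(\gamma)\le1$.

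For the second claim, use
$$g_{F\otimes A}(u)=\int_{p_F>0}p_F\,g_A(uq_F/p_F),$$
the same identity for $B$, and $\int_{p_F>0}q_F\le1$. ∎

**Lemma A.2.** *Let $0<\nu\le1$, $\lambda=\nu/(1+\nu)$ and $D=D_\lambda(E)$. Then*
$$g_E(u)\le u^\lambda e^{-(1-\lambda)D}\qquad(u\ge0), \tag{A.1}$$
$$u-g_E(u)\le\min\{1,D/\nu\}\,\frac{u}{1-u}\qquad(0\le u<1), \tag{A.2}$$
$$1-g_E(u)\le\frac{D}{1-u^{-\nu}}\qquad(u>1). \tag{A.3}$$

*Proof.* Inequality (A.1) is Chernoff's bound, obtained from $\min(p,uq)\le p^{1-\lambda}(uq)^\lambda$.

For (A.2), let $H=\int\sqrt{pq}$ and $g=g_E(u)$. Since $2\lambda\le1$, Jensen's inequality gives $\int p^{1-\lambda}q^\lambda\le H^{2\lambda}$. Hence $H^2\ge e^{-D/\nu}$. By Cauchy-Schwarz,
$$uH^2\le\int\min(p,uq)\int\max(p,uq)=g(1+u-g).$$
Therefore $(1-g)(u-g)\le u(1-e^{-D/\nu})$. Now use $1-g\ge1-u$.

For (A.3), let $\psi=p+\nu q-(1+\nu)p^{1-\lambda}q^\lambda$ and $c=u^{-\nu}$. The weighted AM-GM inequality gives $\psi\ge0$. Applied to $p^{1-\lambda}q^\lambda=(cp)^{1-\lambda}(uq)^\lambda$, it also gives
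$$\psi\ge(1-c)p-\nu(u-1)q\ge(1-c)(p-uq).$$
The last step is Bernoulli's inequality $u^{-\nu}\le1-\nu(1-1/u)$. Consequently,
$$(1-c)\{1-g_E(u)\}=(1-c)\int(p-uq)_+\le\int\psi=\frac{1-e^{-(1-\lambda)D}}{1-\lambda}\le D.\qquad∎$$

**Proof of Proposition 2.1.** *Part 1.* Each listed statistic is at most $\eta$ on $U_\eta$. On a Gaussian shift of size $\sigma$, it equals one of
$$2\Phi(\sigma/2)-1,\qquad \Phi(\sigma/\sqrt2)-\tfrac12,\qquad \Phi(z_\alpha)-\Phi(z_\alpha-\sigma).$$
Each has a positive derivative at zero. Hence, for some $c=c(\alpha)$, the shift $c\eta$ outranks $U_\eta$ for all small $\eta$. A model with $k$ shifts and $s$ flags gives
$$\rho_\alpha(T)\ge\Phi(z_\alpha-c\eta\sqrt k)-e^{-s\eta}.$$
Take $\eta=(s\sqrt k)^{-1/2}$, so that $\eta\sqrt k\to0$ and $s\eta\to\infty$.

*Part 2.* Write $T=\int_{p>0}pf(q/p)+f'(\infty)\int_{p=0}q$, where $f\ge0$ is convex and $f(1)=0$. Put $\bar T=f(0)+f'(\infty)$.

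If $\bar T=\infty$, arbitrarily weak flags of one kind have infinite score. They outrank the binary feature with both error probabilities equal to $\alpha$. Hence $\rho_\alpha(T)\ge1-2\alpha$.

If $\bar T<\infty$, then $T(V_\mu)\to\bar T$ as $\mu\to\infty$. Also $T(U_\eta)\le(1-e^{-\eta})\bar T$, because $f(v)\le(v-1)f'(\infty)$ for $v\ge1$. For each $\eta$ there is therefore a $\mu$ with $T(V_\mu)\ge T(U_\eta)$. Listing $k$ copies of $V_\mu$ before one $U_\eta$ gives $\rho_\alpha(T)\ge1-\alpha e^{k\mu}-e^{-\eta}$. Let $\alpha\to0$ and then $\eta\to\infty$. ∎

**Proof of Proposition 2.2.** The case $u=0$ is trivial. Write
$$u=e^t,\quad b=\min\{x,K\}/w,\quad a=\log(1+b),\quad \nu=a/x,\quad \Delta=g_A(u)-g_B(u).$$
Then $\nu\le1$, and $\lambda=\lambda(x)$ satisfies $\lambda=\nu/(1+\nu)$ and $(1-\lambda)a=\lambda x$. By (A.1) and (A.3),
$$g_A(u)\le e^{-\lambda(x-t)},\qquad 1-g_B(u)\le\frac{a}{K(1-e^{-\nu t})}\quad(t>0), \tag{A.4}$$
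where the first bound holds for all $t$.

Put $v=g_A(u)$. Since $v\le u$ and $g_B$ is nondecreasing, (A.2) gives, whenever $v<1$,
$$\Delta\le v-g_B(v)\le\min\{1,x/K\}\frac{v}{1-v}=\frac{wb}{K}\cdot\frac{v}{1-v}. \tag{A.5}$$

We also need
$$e^{\lambda x}\ge1+b/2. \tag{A.6}$$
The function $\chi(y)=1/\log(1+y)-1/y$ is nonincreasing, because $\log(1+y)\le y/\sqrt{1+y}$. As $x\ge b$,
$$\frac1{\lambda x}=\frac1a+\frac1x\le\chi(b)+\frac2b\le\chi(b/2)+\frac2b=\frac1{\log(1+b/2)},$$
which proves (A.6). There are now three cases.

*Case 1: $t\le x/2$ and $\nu t\le\log2$.* Here $\lambda t\le\log 2$ as well. By (A.6),
$$e^{\lambda(x-t)}\ge\max\{\sqrt{1+b/2},\ (1+b/2)/2\}\ge1+b/6.$$
The last step uses the first entry for $b\le6$ and the second for $b\ge6$. Thus (A.4) gives $v/(1-v)\le6/b$, and (A.5) gives $K\Delta\le6w$.

*Case 2: $t\le x/2$ and $\nu t>\log2$.* By (A.4), $1-g_B(u)\le2a/K$. If $a\le3$, then $K\Delta\le6$. If $a>3$, then $K\ge b>19$, so
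$$1-g_B(u)\le\frac{2\log(1+b)}{b}<\frac12,\qquad g_A(u)\le(1+b/2)^{-1/2}<\frac12 .$$
Hence $\Delta<0$.

*Case 3: $t>x/2$.* Now $\nu t>a/2$, so (A.4) gives
$$K\Delta\le\frac a{1-e^{-a/2}}\le a+2.$$
Moreover, $\min\{x,K\}\le\min\{2t,K\}\le2M+2(t-L)_+$. Therefore
$$a\le\log(1+2M/w)+2(t-L)_+\le\log(1+2M/w)+e^{t-L}.$$
Since $e^{t-L}=\alpha u$, inequality (2.2) follows. ∎

**Proof of Proposition 2.3.** Fix a model and a set $S$ with $|S|\le s$. Write $\mathcal A=\mathcal A_{T_w}$, and let
$$F=\mathcal A\cap S,\qquad A=\mathcal A\setminus S,\qquad B=S\setminus\mathcal A.$$
Then $|A|\ge k-s$ and $|B|\le s$. Let $x$ be the smallest reach in $\mathcal A$. We check that (2.2) holds for every value of $x$.

- If $0<x<\infty$, continuity and monotonicity in Definition 2.2 give $(k-s)D_{\lambda(x)}(E)\ge a(x)$ for retained features. They give the reverse inequality for discarded features. By additivity, Proposition 2.2 applies.
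- If $x=0$, each discarded feature satisfies $(k-s)D_{\lambda(1)}(E)\le a(x')$ for all $0<x'\le1$. Thus $p=q$ for that feature, and $g_B(u)=\min(1,u)\ge g_A(u)$.
- If $x=\infty$, then $D_{\lambda(x')}(A)\ge a(x')$ for all $x'$. Letting $x'\to\infty$ in (A.1) gives $g_A(u)\le(1+K/w)^{-1}\le w/K$.

By Lemma A.1, (2.2) also holds with $\mathcal A$ and $S$ in place of $A$ and $B$. Let $\gamma\le1/\alpha$ attain the maximum for $\beta_\alpha(\mathcal A)$. Then
$$\beta_\alpha(\mathcal A)-\beta_\alpha(S)\le g_{\mathcal A}(\gamma)-g_S(\gamma),$$
and the first claim follows from $\alpha\gamma\le1$.

With class priors $\pi_0,\pi_1$, the Bayes error of $E$ is $\pi_1g_E(\pi_0/\pi_1)$. Taking $\alpha=w=1$ in (2.2) bounds the classical regret by $(6\pi_1+\pi_0)/K\le6/K$. ∎

**Proof of Proposition 2.4.** Put $N=k/s=K+1$, so that $(s-1)/k\ge1/(2N)$. Features are indexed in the order listed. We use repeatedly that removing features cannot reduce an optimal error, and that $1-e^{-z}\ge z/(1+z)$ for $z\ge0$.

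*Part 1.* Let $\mu=L/(2k)$ and $\eta=y/k$.

If $T(V_\mu)\ge T(U_\eta)$, take $k$ copies of $V_\mu$ and $s$ copies of $U_\eta$. Only the former are kept. By (2.1), the regret is at least
$$1-\sqrt\alpha-e^{-y/N}\ge\frac y{N+y}-\sqrt\alpha.$$

Otherwise take $k$ copies of $U_\eta$, $s-1$ copies of $V_\mu$, and one $V_{L-(s-1)\mu}$. The last $s$ features have type II error zero, but the $s-1$ copies of $V_\mu$ are discarded. Since $(s-1)\mu\ge M/(4N)$ and $M\le N$, the regret is at least
$$e^{-y}\{1-e^{-M/(4N)}\}\ge\frac{e^{-y}M}{5N}=\frac yN.$$

*Part 2.* Let $\xi=1/(2\ell)\le1/14$ and $\eta=\xi/(10k)$. Let $Z$ be a Poisson feature with mean $1/k$ in class 1 and $(1+\xi)/k$ in class 0.

Suppose $T(U_\eta)>T(Z)$. Put $z=(s-1)/k\le1/2$ and $\mu=L-(1+\xi)z>0$. Take $k$ copies of $U_\eta$, $s-1$ copies of $Z$, and one $V_\mu$. Predicting 1 exactly when the last $s$ features are all zero gives $R_0=\alpha$ and $R_1=1-e^{-z}$. No copy of $Z$ is kept, so by (2.1) the regret is at least
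$$e^{-\xi/10}\{1-e^{-(1+\xi)z}\}-(1-e^{-z})\ge\xi z\Big\{e^{-(1+\xi)/2}-\frac{1+\xi}{10}\Big\}\ge\frac1{12\ell N}.$$

Suppose instead $T(Z)\ge T(U_\eta)$. Take $k$ copies of $Z$, $s-1$ copies of $U_\eta$, and the feature $F$ of Example 2. Since $(s-1)\eta\ge1/(40\ell N)$, the last $s$ features have type II error at most
$$\tfrac12e^{-(s-1)\eta}\le\frac12-\frac1{100\ell N}.$$
No copy of $U_\eta$ is kept, so it remains to bound the error of $G=F\otimes Z^{\otimes k}$ from below.

Let $C$ be the total Poisson count. The ratio $q/p$ of $Z^{\otimes k}$ is $e^{-\xi}(1+\xi)^C$. It is always at least $2/3$, and it is at most $2$ when $C<\ell$. As $\alpha\le1/4$, we have $p_G\le q_G$ when $F$ is silent, and $q_G\le p_G$ when $F$ fires and $C<\ell$. Also,
$$\mathbb P(C\ge\ell\mid Y=0)\le(1+\xi)^\ell/\ell!\le2/\ell!.$$
By Lemma A.1,
$$\beta_\alpha(G)\ge g_G(1)-\alpha\ge\frac12-\frac{2\alpha}{\ell!}\ge\frac12-\frac1{200\ell N}.$$
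Subtracting the two error bounds proves the claim.

*Part 3.* With equal priors, flags with total parameters $\eta$ and $\mu$ have Bayes error $\min(e^{-\eta},e^{-\mu})/2$. Suppose $T(U_{1/k})\ge T(V_{1/k})$; the other case follows by exchanging the two kinds of flag. Take $k$ copies of $U_{1/k}$, $s-1$ copies of $V_{1/k}$, and one $V_1$. The retained features have error at least $1/(2e)$, while the last $s$ have error $e^{-1-(s-1)/k}/2$. The difference is at least
$$\frac{1-e^{-1}}{2e}\cdot\frac{s-1}{k}\ge\frac s{18k}.\qquad∎$$

**Proof of Theorem 2.1.** Take $w=\max\{1,W(M)/6\}$ in Proposition 2.3. Then $1+6w\le W(M)+7$. Since $M/w\le6e^{W(M)}$, we also have
$$3+\log(1+2M/w)\le W(M)+3+\log13\le W(M)+7.$$
This proves the upper bound in (2.3).

For the lower bound, $y=W(M/5)$ satisfies $y(1+y)\le ye^y\le K/5$ and $y\ge W(M)-\log5$. If $K\sqrt\alpha\le1$, Proposition 2.4 gives
$$K\rho_\alpha(T)\ge y-\frac{y(1+y)}{K+1+y}-1\ge W(M)-\log5-\frac65\ge W(M)-3.$$

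For the upper bound in (2.4), take $w=\max\{1,W(K)/6\}$, which does not depend on $\alpha$, and use $M\le K$. For the lower bound, apply (2.3) with $\alpha\le\min\{e^{-K},K^{-2}\}$. Finally, (2.5) combines Propositions 2.3 and 2.4. ∎

**Proof of Theorem 2.2.** Given $\hat r$, the error $R_0(\hat\phi)$ is distributed as the $(i+1)$-th smallest of $m$ independent uniform variables. Put $\alpha'=\alpha(1-2\zeta)$. The binomial Chernoff bounds give
$$\mathbb P\{R_0(\hat\phi)>\alpha\}=\mathbb P\{\mathrm{Bin}(m,\alpha)\le i\}\le e^{-m\alpha\zeta^2/2}=\delta_2,$$
$$\mathbb P\{R_0(\hat\phi)\le\alpha'\}=\mathbb P\{\mathrm{Bin}(m,\alpha')\ge i+1\}\le e^{-m\alpha\zeta^2/\{2(1-\zeta)\}}\le\delta_2 .$$
Work on the event where Assumption 1 holds and $\alpha'\le R_0(\hat\phi)\le\alpha$. This gives (I).

Squared Hellinger distance is subadditive over products and bounds squared total variation. Hence, for any classifier using at most $k$ features, the true and estimated models give type I errors within $e_0=\sqrt k\,\epsilon_0$ and type II errors within $e_1=\sqrt k\,\epsilon_1$.

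Let $\hat\beta$ denote optimal type II errors in the estimated model. Multiplying the probability of predicting 1 by $v/v'$ shows that
$$\hat\beta_v\le\hat\beta_{v'}+1-v/v'\qquad(0\le v\le v',\ v'>0). \tag{A.7}$$
In the estimated model, $\hat\phi$ is a likelihood ratio test of size at least $\alpha'-e_0$. By the Neyman-Pearson Lemma and (A.7),
$$R_1(\hat\phi)\le\hat\beta_\alpha(\widehat{\mathcal A})+2\zeta+e_0/\alpha+e_1 .$$
For every $|S|\le s$, Definition 2.1 applied to the estimated model gives $\hat\beta_\alpha(\widehat{\mathcal A})\le\hat\beta_\alpha(S)+\rho_\alpha(T_1)$. Finally, (A.7) and the true NP oracle on $S$ give
$$\hat\beta_\alpha(S)\le\hat\beta_{\alpha+e_0}(S)+e_0/\alpha\le\beta_\alpha(S)+e_1+e_0/\alpha .$$
Combining these bounds with Proposition 2.3 proves (II). ∎
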